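\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\T}{{\cal T}}
\newcommand{\B}{{\cal B}}
\newcommand{\R}{{\cal R}}
\newcommand{\M}{{\cal M}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Large graphs for the edge of random band matrices in non-integer dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Near the edge of the spectrum, the $1/b$ expansion for Gaussian random band matrices is a sum over trivalent graphs with one face. The dimension $d$ enters only through the power $-d/2$ of the spanning tree polynomial, and so need not be an integer. We find the weight of a single large graph to exponential accuracy. For connected regular graphs that have few short cycles and satisfy power counting with a uniform margin, the weight per loop tends to a limit that depends only on $d$ and the degree. For trivalent graphs the limit is $(4\pi)^{d/2}/\int Q^3d^dx$, where $Q$ is the regular solution of $Q''+(d-1)Q'/r=Q-Q^2$ that is a mixture of Gaussians. It follows that the $h$-th coefficient of the edge series equals $h!\,(\beta S_d)^{-h}e^{o(h)}$, with $S_d=\frac13 2^{1-d}\int Q^3d^dx$. This holds for all real $0<d<2$ in the real symmetric case ($\beta=1$), and for all real $0<d<4$ in the Hermitian case ($\beta=2$, $h$ even). The proof combines a correlation inequality for resistor networks with a scaling sum rule.
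\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The density of states of a wide random band matrix is close to the semicircle, and the geometry of the underlying lattice shows up mainly at the edge of the spectrum. Let $H$ be a centered Gaussian matrix indexed by ${\mathbb Z}^d$, with
\begin{equation}\label{model}
\overline{H_{ij}H_{kl}}=F(i-j)\bigl(\delta_{jk}\delta_{il}+(2-\beta)\delta_{jl}\delta_{ik}\bigr),\qquad
F(i)=\frac{1}{b(2\pi)^{d/2}}\exp\Bigl(-\frac{i^2}{2b^{2/d}}\Bigr).
\end{equation}
Here $\beta=1$ for real symmetric and $\beta=2$ for Hermitian matrices. Silvestrov \cite{Silv} classified the diagrams for the averaged Green function by their topology. At the energy $E=2+\varepsilon$ the most singular terms form the formal series
\begin{equation}\label{series}
G\simeq 1-\sqrt\varepsilon+\sqrt\varepsilon\,\sum_{h\ge1}c_h(d)\,\bigl(b\,\varepsilon^{(6-d)/4}\bigr)^{-h},
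\end{equation}
where $h$ counts loops. He also observed that tadpoles spoil this form at $d=2$ for $\beta=1$, and at $d=4$ for $\beta=2$.

A special feature of \cite{Silv} is the Gaussian choice of $F$, which allows all positions to be integrated out. For $d=1$, for example, the torus diagram becomes an integral of $(xy+yz+zx)^{-1/2}$ over the lengths of its three chains. In general a diagram becomes an integral of its spanning tree polynomial to the power $-d/2$. This makes sense for real $d$, when no lattice and no matrix exist. We ask how large one such diagram is when it has many loops, and how fast the coefficients $c_h(d)$ grow.

The usual tool for the second question is the instanton method of Lipatov \cite{Lip,BLZ}. The growth rates it predicts were proved for $\phi^4$ theories by Spencer on the lattice \cite{Spencer}, by Breen for $d=2$ \cite{Breen}, and by Magnen and Rivasseau for $d=3$ \cite{MR}. These proofs use a functional integral. They therefore need an integer dimension, and they apply to the sum of all diagrams of a given order. Individual large diagrams were discussed heuristically by Bender and Wu \cite{BW} and by Parisi \cite{Parisi}. Numerical work in $d=4$ \cite{Balduf,BF} indicates that most diagrams of high order have comparable size.

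For band matrices the edge expansion was made rigorous, in related ensembles, by Sodin \cite{Sodin} for $d=1$ and by Liu and Zou \cite{LZ} for integer $d<4$. These works bound the $h$-loop contribution up to an undetermined factor $C^h$. For $d=1$ the edge function has recently been linked, in part conjecturally, to a solvable multichannel Schr\"odinger operator \cite{FLD,Fyod}.

We prove that the instanton determines the exponential order of \emph{each} regular graph with few short cycles, provided that power counting holds with a uniform margin. To our knowledge this is new even for $d=2$ and $d=3$. The growth rate of $c_h(d)$ follows for all real $0<d<2\beta$. Our statements concern the diagrams and their sums, and we make no claim about the remainder in (\ref{series}).

Several ingredients come from elsewhere. Comparison with a tree, followed by integration over a parameter, is the scheme of Dembo and Montanari for the Ising model \cite{DM}. Correlation inequalities for conductances weighted by a negative power of the Laplacian determinant appear in the work of Buchholz \cite{Buch} on the gradient fields of Biskup and Koteck\'y \cite{BK}. Our recursion on the tree is the iteration of Petviashvili \cite{Petv}. What joins these ingredients here is a sum rule, which shows that a one-sided comparison is already an asymptotic equality.

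The article is arranged as follows. Section {\bf 2} defines the diagrams and states the results. Section {\bf 3} treats the recursion on a tree, and Section {\bf 4} finds the distribution of the length of a chain in a large graph. In Section {\bf 5} we compute the weight of the graph, and in Section {\bf 6} we express it through the instanton. The sum over graphs is done in Section {\bf 7}.

\section{Diagrams at the edge of spectrum}\label{sec:2}

Graphs may have multiple edges and self-loops. Let $D$ be a connected graph with $n$ vertices, $m$ edges and $h=m-n+1$ loops. Put
\begin{equation}\label{amp}
U_D(\ell)=\sum_{T}\prod_{e\notin T}\ell_e,\qquad
A_d(D)=\int_{(0,\infty)^m}U_D(\ell)^{-d/2}\prod_e e^{-\ell_e}d\ell_e ,
\end{equation}
where $T$ runs over the spanning trees of $D$. The number $(4\pi)^{-hd/2}A_d(D)$ is the Feynman integral of $D$ with propagator $1/(p^2+1)$.

We recall how (\ref{amp}) arises from the rules of \cite{Silv}. Write $E=2\cosh(\lambda/2)$, so that $\lambda\simeq2\sqrt\varepsilon$. Once the trees have been summed, a diagram for $N^{-1}\overline{{\rm tr}\ln(1-H/E)}$ with $h\ge2$ loops is a gluing $D$ of the sides of a $2m$-gon, in which each edge $e$ is replaced by a chain of $k_e$ links. Its contribution is
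\[
-\frac{1}{2m}\,b^{-h}(2\pi)^{-hd/2}\sum_{k}e^{-\lambda\sum k_e}\,U_D(k)^{-d/2}.
\]
At the edge the sums become integrals, and one keeps the trivalent gluings, for which $n=2h-2$ and $m=3h-3$. Let $\M_h^\beta$ be the set of these gluings. They are the rooted trivalent maps with one face, on any surface if $\beta=1$ and on an orientable surface if $\beta=2$. In the latter case $h$ is even. Differentiation in $E$ gives
\begin{equation}\label{ch}
c_h(d)=\frac{(6-d)h-6}{3(h-1)}\,\bigl(8\pi^{d/2}\bigr)^{-h}\sum_{D\in\M_h^\beta}A_d(D).
\end{equation}
For $\beta=h=2$ and $d=1$ this is the constant $I$ of \cite{Silv}. We take (\ref{ch}) as the definition of $c_h(d)$ for real $d$ and large $h$.

For a function of $r>0$ and real $d>0$ we write
\[
\int f\,d^dx=\frac{2\pi^{d/2}}{\Gamma(d/2)}\int_0^\infty f(r)\,r^{d-1}dr,\qquad
\av f=(4\pi)^{-d/2}\int f\,d^dx .
\]
The Gaussian $g_R(r)=R^{-d/2}e^{-r^2/4R}$ has $\av{g_R}=1$. A \emph{mixture} is a function $\phi_\nu=\int g_R\,\nu(dR)$, finite for $r>0$, where $\nu$ is a nonzero positive measure on $(0,\infty)$. Every mixture decreases to zero at infinity.

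\medskip\noindent{\bf Proposition 1.} {\it Let $q\ge3$ be an integer and let $0<d<2q/(q-2)$. There is exactly one mixture $Q$ such that}
\begin{equation}\label{ode}
Q''+\frac{d-1}{r}\,Q'=Q-Q^{q-1},\qquad Q'(r)=O(r)\quad(r\to0).
\end{equation}

For integer $d$ this $Q$ is the usual positive ground state.

A sequence of $q$-regular graphs with $n\to\infty$ is \emph{locally tree-like} if, for every $k$, the number of cycles of length at most $k$ is $o(n)$. For a set $\gamma$ of edges let $h(\gamma)$ be the number of independent cycles in $\gamma$, and put
\[
\theta(D)=\max_{\gamma\neq\emptyset}\ h(\gamma)/|\gamma| .
\]
The standard power counting condition for the convergence of (\ref{amp}) is $\theta(D)<2/d$.

\medskip\noindent{\bf Theorem 1.} {\it Let $q\ge3$ and $0<d<2q/(q-2)$. Let $D_n$ be a locally tree-like sequence of connected $q$-regular graphs with $h_n$ loops, and suppose that $\limsup\theta(D_n)<2/d$. Then}
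\begin{equation}\label{main}
\lim_{n\to\infty}A_d(D_n)^{1/h_n}=\frac1{\av{Q^q}}=\frac{(4\pi)^{d/2}}{\int Q^q\,d^dx}.
\end{equation}

The graphs need not be random, and need not be expanders. The condition on $\theta$ is automatic for $d<2$. For $q$-edge-connected graphs it holds in the whole range of $d$. Indeed, in such a graph a connected $\gamma$ with $k<n$ vertices has $|\gamma|\le q(k-1)/2$, which gives $\theta\le1-2/q+1/m$. The theorem thus covers typical trivalent graphs for all $0<d<6$, and typical four-valent graphs for all $0<d<4$.

\medskip\noindent{\bf Theorem 2.} {\it Let $\beta\in\{1,2\}$ and $0<d<2\beta$, and let $Q$ be given by Proposition 1 with $q=3$. As $h\to\infty$, through even values if $\beta=2$,}
\begin{equation}\label{growth}
\Bigl(\frac{c_h(d)}{h!}\Bigr)^{1/h}\longrightarrow\frac1{\beta S_d},\qquad
S_d=\frac{2^{1-d}}3\int Q^3\,d^dx .
\end{equation}

The upper limit on $d$ cannot be raised, because the tadpoles of \cite{Silv} make the sum in (\ref{ch}) infinite for $d\ge2\beta$. For $d=1$ we have $Q=\frac32\cosh^{-2}(r/2)$ and $S_1=12/5$. The formal values $d=0$, $Q=1$ give $S_0=2/3$, the constant in the right tail of the Tracy--Widom laws.

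\section{Recursion on a tree}\label{sec:3}

From now on $\alpha=d/2$. We first replace $e^{-\ell}d\ell$ by
\begin{equation}\label{mu}
\mu(d\ell)=\mu_{a,\xi}(d\ell)=\ell^{a-1}e^{-\ell-\xi/\ell}\,d\ell,\qquad a\ge1,
\end{equation}
where either $\xi>0$, or $\xi=0$ and $\alpha<1$. In this section we use only that $\int(\ell+\ell^{-\alpha})\,d\mu<\infty$. This also makes $A_\mu(D)=\int U_D^{-\alpha}d\mu^{\otimes m}$ finite, since $U_D$ is at least any one of its monomials. We write $\bar\ell$ for the mean of the normalized measure $\mu$, and a hat for the Laplace transform.

Gaussians multiply as resistors combine in parallel:
\begin{equation}\label{prod}
g_{R_1}\cdots g_{R_k}=P_k^{-\alpha}\,g_\rho,\qquad
\frac1\rho=\sum_i\frac1{R_i},\qquad P_k=\sum_i\prod_{j\ne i}R_j .
\end{equation}
For probability measures $\sigma,\sigma'$ on $[0,\infty)$ define
\begin{align}
K(\sigma,\sigma')&=\int(\ell+\rho+\rho')^{-\alpha}\mu(d\ell)\sigma(d\rho)\sigma'(d\rho')
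=\frac1{\Gamma(\alpha)}\int_0^\infty\hat\mu\,\hat\sigma\,\hat\sigma'\,s^{\alpha-1}ds,\label{K}\\
V(\sigma)&=\av{\phi_{\mu*\sigma}^q}=\int P_q^{-\alpha}\,d(\mu*\sigma)^{\otimes q},\nonumber\\
\B(\sigma)&=\frac{V(\sigma)}{K(\sigma,\sigma)^{q/2}},\qquad\qquad\kappa(\mu)=\sup_\sigma\B(\sigma).\nonumber
\end{align}
If $\sigma'$ has no atom at $0$, then $K(\sigma,\sigma')=\av{\phi_{\mu*\sigma}\phi_{\sigma'}}$. Define a number $z(\sigma)$ and a probability measure $\T\sigma$ on $(0,\infty)$ by
\[
\phi_{\mu*\sigma}^{q-1}=z(\sigma)\,\phi_{\T\sigma}.
\]
By (\ref{prod}), $\T\sigma$ is the law of $(\sum_{i<q}1/R_i)^{-1}$ when $(R_1,\dots,R_{q-1})$ has a law proportional to $P_{q-1}^{-\alpha}\,(\mu*\sigma)^{\otimes(q-1)}$.

For $R_i=\ell_i+\rho_i$ we have $P_k\ge\ell_1\cdots\ell_{k-1}$. After integration over the $\ell_i$, all the kernels above are therefore bounded and continuous in the $\rho_i$. Hence $K$, $V$, $\B$ and $\T$ are weakly continuous.

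\medskip\noindent{\bf Lemma 1.} {\it The supremum $\kappa(\mu)$ is attained at a fixed point of $\T$ whose mean is at most $\bar\ell/(q-2)$. Moreover, a subsequence of $\T^j\delta_0$ converges to a fixed point of $\T$.}

\medskip\noindent{\it Proof.} Let $K=K(\sigma,\sigma)$, $V=V(\sigma)$, $z=z(\sigma)$, and let $K'$, $V'$ be the same quantities for $\T\sigma$. The Cauchy--Schwarz inequality in (\ref{K}) and H\"older's inequality give
\[
V=zK(\sigma,\T\sigma)\le z\sqrt{KK'},\qquad
zK'=\av{\phi_{\mu*\sigma}^{q-1}\,\phi_{\mu*\T\sigma}}\le V^{1-1/q}\,V'^{\,1/q}.
\]
So $\B(\T\sigma)\ge\B(\sigma)$. Equality forces the Laplace transforms of $\sigma$ and $\T\sigma$ to be proportional, and then $\T\sigma=\sigma$.

The weight $P_{q-1}^{-\alpha}$ decreases in each $R_i$, so it can only lower the mean of $R_i$. Since $(\sum_{i<q}1/R_i)^{-1}\le(q-1)^{-2}\sum_{i<q}R_i$, we obtain
\begin{equation}\label{mean}
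{\rm mean}(\T\sigma)\le\frac{\bar\ell+{\rm mean}(\sigma)}{q-1}.
\end{equation}
For $M\ge\bar\ell/(q-2)$ the measures with mean at most $M$ thus form a weakly compact set that $\T$ maps into itself. A maximizer of $\B$ on this set is a fixed point, and by (\ref{mean}) its mean is at most $\bar\ell/(q-2)$. The maximum is therefore independent of $M$. It equals $\kappa(\mu)$, because measures with finite mean are dense.

The sequence $\T^j\delta_0$ stays in the same compact set, and $\B$ increases along it. Every limit point $\sigma$ has $\B(\T\sigma)=\B(\sigma)$, and so is fixed. \done

\section{The length of a chain}\label{sec:4}

Give the lengths of the edges of $D$ the probability law $U_D^{-\alpha}\mu^{\otimes m}/A_\mu(D)$, and regard them as resistances. Kirchhoff's formula reads
\begin{equation}\label{kirch}
\frac{\partial\ln U_D}{\partial\ell_e}=\frac1{\ell_e+\R_e},
\end{equation}
where $\R_e\in[0,\infty]$ is the effective resistance between the ends of $e$ in $D-e$. Given the other lengths, $\ell_e$ therefore has a law proportional to $(\ell+\R_e)^{-\alpha}\mu$, or to $\mu$ if $e$ is a bridge. After normalization,
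\begin{equation}\label{sand}
\ell^{-\alpha}\mu\ \preceq\ (\ell+\R)^{-\alpha}\mu\ \preceq\ \mu
\end{equation}
in the stochastic order, since the ratios of the densities are monotone.

Let $\Lambda_j$ be the tree formed by a central edge and $j$ generations of edges on each side of it, all inner vertices having degree $q$. Join each leaf to one new vertex, by an edge whose length has the a priori weight $\sigma$ in place of $\mu$.

This graph can be reduced step by step. Replacing two edges in series by one edge of the total length leaves $U$ unchanged. Replacing $k$ parallel edges by one edge of length $\rho$, as in (\ref{prod}), divides $U$ by $P_k$. Each generation thus applies $\T$ once, and at the end a single cycle remains. The central length therefore has the law $\omega_{\T^j\sigma}$, where
\begin{equation}\label{omega}
\omega_\sigma(d\ell)=\frac{\mu(d\ell)}{K(\sigma,\sigma)}\int(\ell+\rho+\rho')^{-\alpha}\sigma(d\rho)\sigma(d\rho').
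\end{equation}
This law is weakly continuous in $\sigma$. The choice $\sigma=\delta_0$ corresponds to the graph $W_j$, obtained from $\Lambda_j$ by identifying all its leaves.

\medskip\noindent{\bf Lemma 2.} {\it Suppose that a connected graph $D$ contains $\Lambda_j$, and that the inner vertices of $\Lambda_j$ meet no other edges of $D$. Fix any positive lengths outside $\Lambda_j$. Then the conditional law of the central length stochastically dominates $\omega_{\T^j\delta_0}$.}

\medskip\noindent{\it Proof.} We use the Holley--Preston inequality \cite{Preston}. It states that if two probability densities $p_1,p_2$ with respect to a product measure on ${\mathbb R}^k$ satisfy
\[
p_1(x\vee y)\,p_2(x\wedge y)\ge p_1(x)\,p_2(y)\qquad\hbox{for all }x,y,
\]
then $p_1$ stochastically dominates $p_2$.

Let $x\ge y$ be two sets of lengths on $\Lambda_j$ with $x_e=y_e$. Shortening edges and identifying vertices can only lower effective resistances. By (\ref{kirch}), $\partial_e\ln U_D(x)\le\partial_e\ln U_{W_j}(y)$.

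Now let $x,y$ be arbitrary. Raise the coordinates with $x_e<y_e$ from $x_e$ to $y_e$, one at a time, starting simultaneously from $x$ and from $x\wedge y$. Integrating the last inequality along the way gives
\[
\frac{U_D(x\vee y)}{U_D(x)}\le\frac{U_{W_j}(y)}{U_{W_j}(x\wedge y)} .
\]
This is the required condition for $p_1\propto U_D^{-\alpha}$ and $p_2\propto U_{W_j}^{-\alpha}$. \done

No comparison from above will be needed. It is replaced by a sum rule for the strictly increasing function
\[
w(\ell)=\ell-\xi/\ell .
\]
Let $\bar\omega_D$ be the law of the length of a uniformly chosen edge of $D$.

\medskip\noindent{\bf Lemma 3.} {\it For every connected graph $D$ and every fixed point $\sigma$ of $\T$,}
\begin{equation}\label{rule}
\int w\,d\bar\omega_D=a-\alpha\,\frac hm,\qquad\qquad
\int w\,d\omega_\sigma=a-\alpha\Bigl(1-\frac2q\Bigr).
\end{equation}

\noindent{\it Proof.} Under a law proportional to $(\ell+\R)^{-\alpha}\mu$, integration by parts gives
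\begin{equation}\label{parts}
{\mathbb E}\,w(\ell)=a-\alpha\,{\mathbb E}\,\frac{\ell}{\ell+\R}.
\end{equation}
The boundary terms vanish under the assumptions made in (\ref{mu}). The first identity now follows from (\ref{kirch}), because $U_D$ is homogeneous of degree $h$.

For the second, give $(\ell_i,\rho_i)_{i\le q}$ the law
\begin{equation}\label{star}
V(\sigma)^{-1}P_q(R_1,\dots,R_q)^{-\alpha}\,(\mu\otimes\sigma)^{\otimes q},\qquad R_i=\ell_i+\rho_i,
\end{equation}
and put $1/\rho'=\sum_{i\ge2}1/R_i$. Then $P_q=(R_1+\rho')\,P_{q-1}(R_2,\dots,R_q)$. Since $\T\sigma=\sigma$, the triple $(\ell_1,\rho_1,\rho')$ has a law proportional to $(\ell_1+\rho_1+\rho')^{-\alpha}\mu\otimes\sigma\otimes\sigma$. In particular $\ell_1$ has the law $\omega_\sigma$, and $\rho_1,\rho'$ are exchangeable. The ratio
\[
\frac{\rho'}{\ell_1+\rho_1+\rho'}=\frac{1/R_1}{\sum_i1/R_i}
\]
has mean $1/q$, by the symmetry of (\ref{star}). Hence $\ell_1/(\ell_1+\rho_1+\rho')$ has mean $1-2/q$, and (\ref{parts}) finishes the proof. \done

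The last computation is a version of the known fact that the wired spanning forest has mean degree two \cite{BLPS}. The two values in (\ref{rule}) agree in the limit, since $h/m=1-2/q+1/m$ for a $q$-regular graph.

\medskip\noindent{\bf Lemma 4.} {\it The map $\T$ has exactly one fixed point $\sigma_*$. If $D_n$ are connected, $q$-regular and locally tree-like, then $\bar\omega_{D_n}\to\omega_{\sigma_*}$ weakly, and the means of $\ln\ell$ converge as well.}

\medskip\noindent{\it Proof.} Two stochastically ordered laws with the same finite mean of $w$ are equal. We use this twice.

Let $\sigma_*$ be a fixed point that is a subsequential limit of $\T^j\delta_0$, and let $\sigma$ be any fixed point. Lemma 2 gives $\omega_\sigma=\omega_{\T^j\sigma}\succeq\omega_{\T^j\delta_0}$ for all $j$. Hence $\omega_\sigma\succeq\omega_{\sigma_*}$, and by Lemma 3 the two laws are equal. The integral in (\ref{omega}), as a function of $\ell$, is the Laplace transform of $s^{\alpha-1}\hat\sigma(s)^2/\Gamma(\alpha)$. So $\omega_\sigma$ determines $\sigma$, and $\sigma=\sigma_*$.

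By (\ref{sand}) the laws $\bar\omega_{D_n}$ are tight, and both $w$ and $\ln\ell$ are uniformly integrable under them. For each $j$, all but $o(n)$ edges of $D_n$ are central edges of a copy of $\Lambda_j$. By Lemma 2, every limit point of $\bar\omega_{D_n}$ dominates each $\omega_{\T^j\delta_0}$, and hence dominates $\omega_{\sigma_*}$. By Lemma 3 it equals $\omega_{\sigma_*}$. \done

\section{The weight of a large graph}\label{sec:5}

\noindent{\bf Proposition 2.} {\it Let $\alpha>0$ and $\xi>0$. If $D_n$ are connected, $q$-regular and locally tree-like, then $A_{\mu_{1,\xi}}(D_n)^{1/n}\to\kappa(\mu_{1,\xi})$.}

\medskip\noindent{\it Proof.} We vary the parameter $a$. Put
\[
f_n(a)=\frac1n\ln A_{\mu_{a,\xi}}(D_n),\qquad f(a)=\ln\kappa(\mu_{a,\xi}),
\]
and let $L(a)$ be the mean of $\ln\ell$ under the corresponding law $\omega_{\sigma_*}$. By Lemma 4,
\[
f_n'(a)=\frac q2\int\ln\ell\ d\bar\omega_{D_n}\ \longrightarrow\ \frac q2\,L(a).
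\]
By (\ref{sand}) these derivatives are uniformly bounded on compact intervals of $a$.

For fixed $\sigma$, the derivative $\partial_a\ln\B(\sigma)$ is $q$ times the mean of $\ln\ell_1$ under (\ref{star}), minus $q/2$ times the mean of $\ln\ell$ under $\omega_\sigma$. By (\ref{sand}) it is bounded on compact intervals, uniformly in $\sigma$. So $f$ is locally Lipschitz. Wherever $f$ is differentiable, $f'(a)$ equals this derivative at the maximizer $\sigma_*$. There both means equal $L(a)$, as shown in the proof of Lemma 3. Thus $f'=\frac q2L$ almost everywhere, and for every $a\ge1$
\begin{equation}\label{integr}
\bigl[f_n(1)-f(1)\bigr]-\bigl[f_n(a)-f(a)\bigr]\to0\qquad(n\to\infty).
\end{equation}

It remains to show that the second bracket is small for large $a$. If $\mu$ is multiplied by $c$ and all lengths are divided by $a$, then $A_\mu$ is multiplied by $c^ma^{\alpha h}$ and $\kappa(\mu)$ by $c^{q/2}a^{\alpha(q/2-1)}$. As $m=qn/2$ and $h=(q/2-1)n+1$, the bracket changes only by $\alpha n^{-1}\ln a$. We may therefore replace $\mu_{a,\xi}$ by the probability law $\tilde\mu_a$ of $\ell/a$. As $a\to\infty$ this law tends to $\delta_1$, together with all its positive and negative moments.

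Let $\tau(D)$ be the number of spanning trees. From
\[
\tau(D)\prod_e\min(1,\ell_e)\le U_D(\ell)\le\tau(D)\prod_e\max(1,\ell_e)
\]
we see that $n^{-1}\ln A_{\tilde\mu_a}(D_n)+\alpha n^{-1}\ln\tau(D_n)\to0$ as $a\to\infty$, uniformly in $n$. The theorem of McKay, in the form proved by Lyons \cite{McKay,Lyons}, states that connected, $q$-regular, locally tree-like graphs satisfy
\[
\tau(D_n)^{1/n}\to\tau_q=\frac{(q-1)^{q-1}}{(q^2-2q)^{q/2-1}} .
\]

We finally check that $\kappa(\tilde\mu_a)\to\tau_q^{-\alpha}$. By Lemma 1 the maximizers for $\tilde\mu_a$ are tight, and each limit point $\sigma$ has mean at most $1/(q-2)$. Since $\ell^{-\alpha}$ is uniformly integrable, we can pass to the limit in $K$, $V$ and $\T$. So $\sigma$ is a fixed point for $\mu=\delta_1$. The least point $\rho$ of its support then obeys $\rho\ge(1+\rho)/(q-1)$, that is, $\rho\ge1/(q-2)$. Hence $\sigma$ is the point mass at $\rho=1/(q-2)$, and
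\[
\B(\sigma)^{-1/\alpha}=\frac{q(1+\rho)^{q-1}}{(1+2\rho)^{q/2}}=\tau_q .
\]
Letting $n\to\infty$ and then $a\to\infty$ in (\ref{integr}) proves the proposition. \done

\subsection{Short chains}

We now remove the cutoff $\xi$ from the graph. This is the only place where power counting is used.

\medskip\noindent{\bf Lemma 5.} {\it Fix $\theta<1/\alpha$. There is a constant $C_0$, and for every $\epsilon>0$ there is $\xi_0>0$, such that all connected $q$-regular graphs with $\theta(D)\le\theta$ satisfy}
\begin{equation}\label{cut}
A_d(D)\le C_0^m,\qquad
A_{\mu_{1,\xi}}(D)\le A_d(D)\le2e^{\epsilon m}A_{\mu_{1,\xi}}(D)\quad(0<\xi\le\xi_0).
\end{equation}

\noindent{\it Proof.} For $0<\eta\le1$ let $X=\{e:\ell_e<\eta\}$, and let $\ell\vee\eta$ be obtained by raising the lengths in $X$ to $\eta$. We claim that
\begin{equation}\label{raise}
U_D(\ell\vee\eta)\le U_D(\ell)\prod_{e\in X}q\,(\eta/\ell_e)^\theta .
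\end{equation}
List the edges of $X$ in order of increasing length, and let $Y$ consist of those that close a cycle with earlier ones. At most $\theta k$ of the first $k$ edges belong to $Y$. Summation by parts gives
\[
\sum_{e\in Y}\ln(\eta/\ell_e)\le\theta\sum_{e\in X}\ln(\eta/\ell_e).
\]
Raising the edges of $Y$ to $\eta$ multiplies $U_D$ by at most $\prod_Y\eta/\ell_e$.

The remaining edges of $X$ form a forest. Raise them one at a time, always choosing an edge $e$ at a leaf of what is left of the forest. All other edges at that leaf have length at least $\eta$, so $\R_e\ge\eta/(q-1)$. By (\ref{kirch}) the step multiplies $U_D$ by at most $1+\eta/\R_e\le q$. This proves (\ref{raise}).

Take $\eta=1$ and use $U_D(\ell\vee1)\ge1$. This gives
\[
U_D^{-\alpha}\le\prod_eu(\ell_e),\qquad u(\ell)=q^\alpha\min(1,\ell)^{-\alpha\theta}.
\]
So $A_d(D)\le C_0^m$ with $C_0=\int ue^{-\ell}d\ell\in[1,\infty)$. In the other direction, Jensen's inequality gives $A_d(D)\ge\tau(D)^{-\alpha}\ge2^{-\alpha m}$.

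Fix $t>0$, and choose $\eta$ so small that $2C_0(\int_0^\eta u)^t\le2^{-\alpha-1}$. Summing over the at most $2^m$ sets $X$, we find that the region $|X|>tm$ contributes at most $\frac12A_d(D)$.

Now fix $X$ with $|X|\le tm$, and fix the lengths outside $X$. By (\ref{raise}),
\[
\int_{(0,\eta)^X}U_D^{-\alpha}\prod_Xe^{-\ell_e}d\ell_e
\le U_D(\ell\vee\eta)^{-\alpha}\Bigl(\frac{q^\alpha\eta}{1-\alpha\theta}\Bigr)^{|X|}
\le C_1^{|X|}\int_{[\eta/2,\eta)^X}U_D^{-\alpha}\prod_Xe^{-\ell_e}d\ell_e,
\]
where $C_1=6q^\alpha/(1-\alpha\theta)$. When all lengths are at least $\eta/2$, we have $\prod_ee^{-\xi/\ell_e}\ge e^{-2\xi m/\eta}$. Summing over $X$ gives
\[
A_d(D)\le2\,C_1^{tm}\,e^{2\xi m/\eta}A_{\mu_{1,\xi}}(D).
\]
Choosing first $t$ and then $\xi_0$ small proves the last inequality in (\ref{cut}). The middle one is trivial. \done

\section{The instanton}\label{sec:6}

In this section $0<d<2q/(q-2)$, and we write $\mu_\xi=\mu_{1,\xi}$ and $\mu_0=e^{-\ell}d\ell$. We prove Proposition 1, together with
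\begin{equation}\label{limit}
\lim_{\xi\to0}\kappa(\mu_\xi)=\av{Q^q}^{1-q/2}.
\end{equation}
Since $h_n/n\to q/2-1$, Theorem 1 then follows from Proposition 2 and Lemma 5.

\medskip\noindent{\it The variational problem.} Put $\|\phi\|^2=\av{\phi'^2+\phi^2}$. We have $\av{g_Rg_{R'}}=(R+R')^{-\alpha}$ and $\av{g_R'g_{R'}'}=\alpha(R+R')^{-\alpha-1}$. Therefore
\begin{equation}\label{norm}
\|\phi_\nu\|^2=\frac1{\Gamma(\alpha)}\int_0^\infty(1+s)\,\hat\nu(s)^2s^{\alpha-1}ds .
\end{equation}
Let $\kappa_*$ be the supremum of $\av{\phi^q}$ over mixtures with $\|\phi\|\le1$.

Such a mixture decreases, so $\phi(r)\le Cr^{-d/2}$. For $r\le1$ the Cauchy--Schwarz inequality gives
\[
\phi(r)\le\phi(1)+C\Bigl(\int_r^1t^{1-d}dt\Bigr)^{1/2}\le C'r^{-p},
\]
where we fix $p$ with $\max(0,d/2-1)<p<d/q$. This choice is possible because $d<2q/(q-2)$. The functions $\phi^qr^{d-1}$ thus have a common integrable majorant.

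By Helly's theorem a maximizing sequence has a pointwise convergent subsequence, and its limit $\phi$ satisfies $\av{\phi^q}=\kappa_*\in(0,\infty)$. By Bernstein's theorem, mixtures are exactly the nonzero completely monotone functions of $r^2$ that vanish at infinity. Complete monotonicity is preserved under pointwise limits, and the derivatives converge too. So $\phi$ is a mixture, and Fatou's lemma gives $\|\phi\|\le1$. By maximality $\|\phi\|=1$.

\medskip\noindent{\it Removal of the cutoff.} We have $(1+s)\hat\mu_\xi\le(1+s)\hat\mu_0=1$. Comparing (\ref{norm}) with (\ref{K}), we get $\|\phi_{\mu_\xi*\sigma}\|^2\le K(\sigma,\sigma)$ for every $\sigma$. Hence $\kappa(\mu_\xi)\le\kappa_*$.

For the maximizer $\phi$ write $\phi^{q-1}=z\phi_\sigma$ with a probability measure $\sigma$. Here $z=\av{\phi^{q-1}}$ is finite, since $\phi^{q-1}\le\phi^2+\phi^q$. Put $\psi_\xi=\phi_{\mu_\xi*\sigma}$, and let $K_\xi$ be $K(\sigma,\sigma)$ computed with $\mu_\xi$. For $\xi>0$, H\"older's inequality gives
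\[
zK_\xi=\av{\phi^{q-1}\psi_\xi}\le\kappa_*^{1-1/q}\kappa(\mu_\xi)^{1/q}K_\xi^{1/2},
\]
and so
\begin{equation}\label{squeeze}
zK_\xi^{1/2}\le\kappa_*^{1-1/q}\kappa(\mu_\xi)^{1/q}\le\kappa_* .
\end{equation}
As $\xi\downarrow0$, $K_\xi$ increases to $\|\psi_0\|^2$, which is therefore finite. In the scalar product of the norm (\ref{norm}) we also have
\[
\kappa_*=z\av{\phi_\sigma\phi}=z\,(\psi_0,\phi)\le z\|\psi_0\| .
\]
Together with (\ref{squeeze}) this shows that $\kappa(\mu_\xi)\to\kappa_*$. It also shows that the last inequality is an equality, so that $z\psi_0=\kappa_*\phi$.

Put $Q=\kappa_*^{-1/(q-2)}\phi$. Then $\av{Q^q}=\kappa_*^{-2/(q-2)}$, which is (\ref{limit}). Moreover $Q^{q-1}=c\,\phi_\sigma$ and $Q=c\,\phi_{\mu_0*\sigma}$, with the same constant $c$.

\medskip\noindent{\it The equation.} The heat equation for $g_R$ reads $r^{d-1}g_R'(r)=\int_0^r\partial_Rg_R(t)\,t^{d-1}dt$. Put $R=\ell+\rho$, integrate by parts against $e^{-\ell}d\ell$, and then integrate over $\rho$. For any probability measure $\sigma$ on $(0,\infty)$ this gives
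\begin{equation}\label{resolvent}
r^{d-1}\phi_{\mu_0*\sigma}'(r)=\int_0^r\bigl(\phi_{\mu_0*\sigma}-\phi_\sigma\bigr)\,t^{d-1}dt .
\end{equation}
In particular
\begin{equation}\label{intode}
r^{d-1}Q'(r)=\int_0^r\bigl(Q-Q^{q-1}\bigr)\,t^{d-1}dt .
\end{equation}
Near zero, the bound $Q\le Cr^{-p}$ now implies $|Q'|\le Cr^{1-(q-1)p}$. So either $Q$ is bounded, or $p$ may be replaced by any positive number larger than $(q-1)p-2$. The gain $2-(q-2)p$ is positive, because $p<d/q<2/(q-2)$, and it grows as $p$ decreases. After finitely many steps $Q$ is bounded, and then (\ref{intode}) gives (\ref{ode}).

\medskip\noindent{\it Uniqueness.} Kwong's theorem \cite{Kwong} states that, for real $d\ge1$, the differential equation in (\ref{ode}) has at most one positive solution with $Q'(0)=0$ and $Q(\infty)=0$. It remains to treat $d<1$.

Let $Q$ be any mixture satisfying (\ref{ode}). Then (\ref{intode}) holds and its left side is negative. Since $Q^{q-1}\le Q/2$ at large $r$, it follows that $\av Q$ and $\av{Q^{q-1}}$ are finite. Write $Q^{q-1}=c\,\phi_\sigma$ with a probability measure $\sigma$, and put $v=Q-c\,\phi_{\mu_0*\sigma}$.

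The function $v$ is bounded, because $\alpha<1$, and it vanishes at infinity. By (\ref{resolvent}), $r^{d-1}v'=\int_0^rv\,t^{d-1}dt$. Hence $r^{d-1}vv'$ vanishes at zero and has derivative $r^{d-1}(v'^2+v^2)\ge0$. So $v^2$ is nondecreasing, and $v=0$.

Thus $\sigma$ is a fixed point of $\T$ for $\mu_{1,0}$. It is unique by Lemma 4, and $c$ is fixed by $c^{q-2}z(\sigma)=1$. This completes the proofs of Proposition 1 and Theorem 1. \done

For $d<1$ the restriction to mixtures matters. Moving a fixed bump out to a large radius $r$ multiplies $\av{\phi^q}/\|\phi\|^q$ by a factor of order $r^{(1-d)(q/2-1)}$. The supremum over all radial functions is then infinite, and a literal continuation of the principle of least action would give the action zero.

\section{High orders of the edge series}\label{sec:7}

We now prove Theorem 2, so that $q=3$ and $n=2h-2$.

\medskip\noindent{\it Power counting.} For $\beta=1$ we use $\theta(D)\le1<2/d$. For $\beta=2$ the graph has no self-loop, since an untwisted self-loop at a trivalent vertex bounds a face of length one. For $h>2$ it has no triple edge either. A connected set $\gamma$ of edges on $k$ vertices then satisfies $|\gamma|\le2(k-1)$. For $k\le2$ this is what was just said, and for $k\ge3$ it follows from $|\gamma|\le\lfloor3k/2\rfloor$. Hence $\theta(D)\le1/2<2/d$. In both cases Lemma 5 gives $A_d(D)\le C^h$ on all of $\M_h^\beta$.

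\medskip\noindent{\it The number of maps.} The formula of Walsh and Lehman \cite{WL} gives
\[
|\M_{2g}^2|=\frac{2\,(6g-3)!}{12^g\,g!\,(3g-2)!}.
\]
Bernardi and Chapuy \cite{BC} found the corresponding closed formulas on non-orientable surfaces. In their terms our maps are the precubic maps with a single leaf, which marks the root. By Stirling's formula these counts give
\begin{equation}\label{count}
|\M_h^\beta|=h!\,(12/\beta)^h\,e^{o(h)} .
\end{equation}

\noindent{\it Short cycles.} Fix $k$ and $\epsilon>0$, and call a graph bad if it has more than $\epsilon n$ cycles of length at most $k$. We claim that the fraction of bad maps in $\M_h^\beta$ decays faster than any exponential in $h$.

Since degrees are bounded, a bad graph contains $j=\lceil cn\rceil$ vertex-disjoint cycles of length at most $k$, for some $c=c(k,\epsilon)\in(0,1/2k)$. Pair $3n$ half-edges at $n$ labelled vertices uniformly at random. There are at most $(6n)^i$ possible cycles of length $i$. For large $n$, each of at most $kj$ prescribed pairs occurs with conditional probability at most $1/n$. The probability of a bad graph is therefore at most
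\[
\frac{(k\,6^k)^j}{j!}.
\]

Each rooted map arises from at least $(n-1)!$ choices of a pairing and a set of twisted edges. The total number of such choices is $2^m(3n-1)!!\le C^h\,h!\,(n-1)!$. By (\ref{count}), the fraction of bad maps is at most $C^h/j!$ with a new constant $C$. This proves the claim.

\medskip\noindent{\it The sum.} Let $t>0$. There exist $k$ and $\epsilon$ such that, for large $h$, every $D\in\M_h^\beta$ that is not bad satisfies
\[
\bigl|h^{-1}\ln A_d(D)+\ln\av{Q^3}\bigr|\le t .
\]
Otherwise a diagonal choice would produce a locally tree-like sequence contradicting Theorem 1. The bad maps are negligible in the sum, by the claim and the bound $A_d(D)\le C^h$. Therefore
\[
\sum_{D\in\M_h^\beta}A_d(D)=|\M_h^\beta|\,\av{Q^3}^{-h}e^{o(h)} .
\]
Substituting this and (\ref{count}) into (\ref{ch}), we find that $(c_h/h!)^{1/h}$ tends to
\[
\frac{3}{2\beta\pi^{d/2}\av{Q^3}}=\frac1{\beta S_d}.
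\]
This proves Theorem 2. \done

\section{Conclusions}\label{sec:8}

We have found the growth rate of the edge series (\ref{series}) in every real dimension $0<d<2\beta$. Its Borel transform $\sum c_ht^h/h!$ has radius of convergence $\beta S_d$. Since the coefficients of high order are positive, Pringsheim's theorem places a singularity at $t=\beta S_d$. For large $x=b\,\varepsilon^{(6-d)/4}$, the smallest nonzero term $c_hx^{-h}$ has size $\exp[-(\beta S_d+o(1))x]$. This has the form of the nonperturbative terms anticipated in \cite{Silv}, with a definite exponent and constant.

The factorial growth comes entirely from the number of graphs, since almost all of them have the same exponential order. For such a graph the instanton has a concrete meaning. When $d<2$, where no cutoff is needed, the measure that represents $Q^2$ as a mixture of Gaussians is, after normalization, the fixed point of the recursion for the resistance of a branch. By Lemmas 3 and 4 the limiting law of the length of a chain then has mean $1-d/6$. This is the same combination of $d$ that sets the scale of the edge in (\ref{series}).

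Two questions remain open. We have not determined the factor $e^{o(h)}$, which for a single graph should depend on its short cycles. Also, Lemma 5 fails at the critical dimension $d=2q/(q-2)$, so our theorem does not cover the four-dimensional periods studied in \cite{Balduf,BF}.

\end{document}
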